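\documentclass[a4paper,leqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\Kbar}{\overline{\mathcal{K}}}
\newcommand{\KV}{\overline{\mathcal{K}}^{V}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

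\begin{document}

\title[On the Krylov intersection without a bounded inverse]{On the Krylov intersection for inverse linear problems without a bounded inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The triviality of the Krylov intersection is known to characterise the Krylov solvability of $Af=g$ when $A$ has a bounded inverse. We extend this characterisation to all normal and subnormal operators, with no condition on the spectrum. More generally, it holds for every closed Banach space operator similar to a restriction of the direct sum of a scalar-type spectral operator and a boundedly invertible one. For unbounded $A$ the datum is smooth and approximation is in the graph norm. For non-injective $A$ the complement defining the intersection must contain the kernel, as the orthogonal complement does in the subnormal case. In this class the intersection has dimension zero or one, and it is trivial exactly when the minimal residual iterates converge to a solution. For subnormal operators, and so for all normal matrices, the error of GMRES started at zero never exceeds an absolute constant times $\|f\|$. The characterisation fails for some injective compact operators and for some injective hyponormal operators.
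\end{abstract}


\keywords{inverse linear problems, ill-posed problems, Krylov solvability, Krylov intersection, subnormal operators, GMRES, analytic capacity}

\maketitle

\section{Introduction and outlook}

A Krylov method builds its approximations from the datum of a linear equation by repeated application of the operator. In infinite dimensions the space reached in this way may stay at a positive distance from every solution. One therefore needs criteria that decide when this happens.

Consider the \emph{inverse linear problem}
\begin{equation}\label{eq:problem}
 Af=g\,,\qquad g\in\ran A\,,
\end{equation}
at first for a bounded operator $A$ on a Hilbert space, and let $\cK$ be the span of $g,Ag,A^2g,\dots$. The problem is \emph{Krylov-solvable} if it has a solution in $\Kbar$. Caruso, Michelangeli and Novati \cite{CMN} introduced the \emph{Krylov intersection} $\Kbar\cap A(\cK^\perp)$ and proved, for injective $A$, that
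\begin{equation}\label{eq:chain}
 \Kbar\cap A(\cK^\perp)=\{0\}\;\Longrightarrow\;\text{Krylov solvability}\;\Longrightarrow\;\overline{A\cK}=\Kbar\,.
\end{equation}
Their central result is that both arrows can be reversed if $A$ has an everywhere defined bounded inverse \cite[Propositions 3.2 and 3.4]{CMN}.

The theory was developed further in \cite{CM21,CMbook}. Using the graph norm, Caruso extended the two equivalences to closed operators on Hilbert space \cite[Proposition 2.4 and Theorem 2.6]{C24} and on Banach space \cite[Proposition 2.5 and Theorem 2.6]{C26}. In each version the converse implications assume $0\in\rho(A)$, which excludes ill-posed problems. Without this assumption, Krylov solvability has been established for particular classes, among them bounded self-adjoint operators \cite{CMN}, compact normal operators \cite{C23}, and unbounded self-adjoint operators with suitable data \cite{CM21,C24}.

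In this work we prove the equivalences for a class $\sS$ of closed operators on Banach space (Sect.~\ref{sec:setting}). It contains every operator with $0\in\rho(A)$, every normal or subnormal operator, and every spectral operator of scalar type. It is stable under similarity, finite direct sums and closed restrictions. For unbounded $A$ we follow \cite{C24,C26}: the datum lies in the domain of all powers of $A$, and Krylov solutions are sought in the graph-norm closure $\KV$. For non-injective $A$, the complement of $\KV$ that replaces $\cK^\perp$ is required to contain $\ker A$. For subnormal operators the orthogonal complement always does.

The main result, Theorem \ref{thm:main}, states that for $A$ of class $\sS$ and any solution $f$,
\[
 \{h\in\cD(A)\,|\,Ah\in\Kbar\}\;=\;\KV+\C f+\ker A\,,
\]
and that exactly one of the following occurs.
\begin{itemize}
 \item The Krylov intersection is trivial, $A\cK$ is dense in $\Kbar$, there is a solution in $\KV$, and the minimal residual iterates converge to it.
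 \item The Krylov intersection is one-dimensional, $A\cK$ is not dense in $\Kbar$, there is no solution in $\KV$, and $A$ is bounded below on $\cK$.
\end{itemize}
Some restriction on $A$ is necessary. Neither arrow in \eqref{eq:chain} can be reversed for injective compact operators in general, nor for injective hyponormal operators, even those with a self-commutator of rank one (Proposition \ref{prop:counter}).

The first alternative includes the convergence of the GMRES iterates \cite{SS} themselves, and not only of their residuals. For ill-posed problems, results of this kind are classical in the self-adjoint setting \cite{NP,Hanke}. Here convergence follows from an estimate valid at each finite step. For subnormal operators, that estimate also bounds the error of GMRES, started at zero, by an absolute constant times $\|f\|$, whether or not the problem is Krylov-solvable (Sect.~\ref{sec:gmres}).

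The closest earlier work in function theory is Thomson's theorem on polynomial approximation in the mean \cite{Thomson}. For a bounded subnormal operator, the converse of the second arrow in \eqref{eq:chain} is in essence his result that a bounded point evaluation which is not an atom is analytic. Our method comes from the proofs of that theorem by Brennan \cite{Brennan} and by Aleman, Richter and Sundberg \cite{ARS,ARS2}, which estimate the Cauchy transform of an annihilating measure by means of Tolsa's theorem on analytic capacity \cite{Tolsa}. In Sect.~\ref{sec:estimates} we adapt the method in two ways. We apply it to functionals that annihilate only finitely many Krylov vectors, on a disc whose radius is set by the current residual. We also use it to divide by $A$ inside $\Kbar$, which is the step needed for the Krylov intersection.

\bigskip

\textbf{General notation.} All spaces are complex, and scalar products are anti-linear in the first entry. For a closed operator $A$, with domain $\cD(A)$, spectrum $\sigma(A)$ and resolvent set $\rho(A)$, we put $C^\infty(A)=\bigcap_n\cD(A^n)$. The open disc of centre $\lambda$ and radius $\varrho$ is $D(\lambda,\varrho)$, and $D_\varrho=D(0,\varrho)$. Area measure is denoted by $m$. For a finite complex measure $\mu$ with compact support, $\|\mu\|$ is the total variation and
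\[
 \widehat\mu(\lambda)=\int\frac{\ud\mu(z)}{z-\lambda}
\]
is the Cauchy transform, a locally integrable function. Identities involving Cauchy transforms hold $m$-almost everywhere.

\section{Krylov subspace and operators of class $\sS$}\label{sec:setting}

\subsection{Definitions and generalities}~

Let $A$ be a closed operator on a Banach space $X$, and let $V$ be $\cD(A)$ with the graph norm. For $g\in C^\infty(A)$ put
\[
 \cK_n=\operatorname{span}\{A^jg\,|\,0\leqslant j<n\}\,,\qquad \cK=\cK(A,g)=\bigcup_{n\geqslant0}\cK_n\,.
\]
We write $\Kbar$ and $\KV$ for the closures of $\cK$ in $X$ and in $V$. They coincide if $A$ is bounded and everywhere defined. Since $A:V\to X$ is continuous,
\begin{equation}\label{eq:incl}
 A\KV\subset\overline{A\cK}\subset\Kbar\,.
\end{equation}

The \emph{minimal residuals} are
\[
 r_n=\dist(g,A\cK_n)=\min\{\|p(A)g\|\,|\,\deg p\leqslant n,\ p(0)=1\}\,,
\]
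where $p$ runs over polynomials. They decrease to $r_\infty=\dist(g,A\cK)$. As $\cK=\C g+A\cK$, the subspace $A\cK$ is dense in $\Kbar$ if and only if $r_\infty=0$.

A sequence $x_n\in\cK_n$ is \emph{quasi-minimal} if $\|g-Ax_n\|\leqslant\kappa r_n$ for all $n$, with a constant $\kappa$. Such sequences always exist, and the notion is unchanged by passing to an equivalent norm. On a Hilbert space, $\kappa=1$ gives the GMRES iterates with initial guess zero.

A linear subspace $\cM\subset V$ is an \emph{admissible complement} if $V$ is the algebraic direct sum of $\KV$ and $\cM$, and $\ker A\subset\cM$. The corresponding \emph{Krylov intersection} is
\begin{equation}\label{eq:intersection}
 \cI=\Kbar\cap A\cM\,.
\end{equation}
If $A$ is injective, every complement is admissible, including those used in \cite{C26}. Suppose that $X$ is a Hilbert space, $g\in\ran A$, and either $A$ is injective or $\ker A\perp\ran A$. Then the orthogonal complement of $\cK$ for the graph scalar product is admissible, and \eqref{eq:intersection} is the intersection of \cite{C24}. If moreover $A$ is bounded and everywhere defined, $\cK^\perp$ is admissible too, and we recover the intersection of \cite{CMN}.

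\subsection{The class $\sS$}~

A \emph{spectral operator of scalar type} on a Banach space $Y_0$ is a possibly unbounded operator $S=\int z\,\ud E(z)$, where $E$ is a strongly countably additive spectral measure on $\C$. We use the following standard facts \cite[Chapters XV and XVIII]{DS}. The map $\phi\mapsto\phi(S)=\int\phi\,\ud E$ is an algebra homomorphism on bounded Borel functions, and
\begin{equation}\label{eq:M}
 \|\phi(S)\|\leqslant M\sup|\phi|
\end{equation}
for some $M\geqslant1$. It turns bounded pointwise convergence into strong convergence. If $\phi$ and $z\phi$ are bounded, then $\phi(S)S\subset S\phi(S)=(z\phi)(S)$. Normal operators on Hilbert space are of scalar type, with $M=1$.

\begin{definition}\label{def:class}
A closed operator $A$ on $X$ is of \emph{class $\sS$} if there are
\begin{itemize}
 \item a spectral operator $S$ of scalar type on a Banach space $Y_0$,
 \item a closed operator $B$ on a Banach space $Y_1$ with $0\in\rho(B)$,
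 \item an isomorphism $J$ of $X$ onto a closed subspace of $Y=Y_0\oplus Y_1$,
\end{itemize}
such that $JA\subset TJ$, where $T=S\oplus B$. Either summand may be absent. We give $Y$ the $\ell^2$-sum norm.
\end{definition}

\begin{example}\label{ex:class}~
\begin{itemize}
 \item[(i)] Every closed operator with $0\in\rho(A)$ is of class $\sS$.
 \item[(ii)] A closed operator on a Hilbert space is \emph{subnormal} if it has a normal extension $N$ in a possibly larger Hilbert space. Such operators are of class $\sS$, and $\ker A\perp\ran A$ because $\ker N=\ker N^*$. Examples are normal operators, isometries, analytic Toeplitz operators, and closed symmetric operators.
 \item[(iii)] Multiplication operators on $L^p$, $1\leqslant p<\infty$, are of scalar type. Hence multiplication by a bounded holomorphic function on the Hardy or Bergman spaces of the disc with these exponents is of class $\sS$.
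\end{itemize}
\end{example}

Fix $T=S\oplus B$ as in the definition, and extend each $\phi(S)$ by zero on $Y_1$. Put $\delta_0=\|B^{-1}\|^{-1}$, or $\delta_0=\infty$ if $Y_1=\{0\}$. From now on $\delta$ is a real number with $0<\delta\leqslant\delta_0$. Define
\[
 E_\delta=E(\{|z|\leqslant\delta\})\,,\qquad E_0=E(\{0\})\,,\qquad
 G_\delta=\big(z^{-1}\mathbf{1}_{\{|z|>\delta\}}\big)(S)\oplus B^{-1}\,.
\]

\begin{lemma}\label{lem:cutoff}~
\begin{itemize}
 \item[(i)] $E_\delta$ and $G_\delta$ map $Y$ into $\cD(T)$ and commute with $T$ on $\cD(T)$. Moreover $TG_\delta=1-E_\delta$ and $G_\delta E_\delta=E_\delta G_\delta=0$.
 \item[(ii)] $\|E_\delta\|\leqslant M$, $\|1-E_\delta\|\leqslant M$, $\|TE_\delta\|\leqslant M\delta$, and $\|G_\delta^j\|\leqslant M\delta^{-j}$ for $j\geqslant0$. Hence $\|(1-\lambda G_\delta)^{-1}\|\leqslant2M$ for $|\lambda|\leqslant\delta/2$.
 \item[(iii)] $E_\delta\to E_0$ and $\delta G_\delta\to0$ strongly as $\delta\downarrow0$.
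 \item[(iv)] $\ker T=\ran E_0$ and $\ran T\subset\ker E_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i)--(iii) follow from the functional calculus on $Y_0$ and from $\|B^{-1}\|\leqslant\delta^{-1}$ on $Y_1$. The calculus also gives $E_0T\subset TE_0=0$. Finally, if $Tx=0$, then $(1-E_\delta)x=G_\delta Tx=0$ for all $\delta$, so $x=E_0x$ by (iii).
\end{proof}

By (iv), every operator of class $\sS$ satisfies
\begin{equation}\label{eq:kerran}
 \ker A\cap\overline{\ran A}=\{0\}\,.
\end{equation}
Thus, for $g\in C^\infty(A)\cap\ran A$, admissible complements exist and \eqref{eq:problem} has at most one solution in $\Kbar$.

\section{Polynomial estimates near the origin}\label{sec:estimates}

\subsection{Cauchy transforms}~

The analytic capacity $\gamma(F)$ of a compact set $F\subset\C$ is the supremum of $|\varphi'(\infty)|$ over the functions $\varphi$ that are holomorphic and bounded by one on the complement of $F$ in the Riemann sphere. We need two known results, both with absolute constants. They are recalled in this form in \cite[Lemmas 1 and 4]{Yang}.

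\begin{itemize}
 \item[(I)] (Tolsa \cite{Tolsa}, \cite[Proposition 4.16]{TolsaBook}.) Let $\mu$ be a finite complex measure with compact support, and let $a>0$. If $F$ is compact and
 \[
  \sup_{t>0}\Big|\int_{|z-\lambda|>t}\frac{\ud\mu(z)}{z-\lambda}\Big|\geqslant a\qquad\text{for all }\lambda\in F\,,
 \]
 then $\gamma(F)\leqslant C_{\mathrm I}\|\mu\|/a$.
 \item[(II)] (Aleman, Richter and Sundberg \cite[Lemma B]{ARS}.) Let $D=D(\lambda_0,\varrho)$, and let $F\subset\overline D$ be compact with $\gamma(F)<\eps_{\mathrm{II}}\varrho$. Then every polynomial $p$ satisfies
 \[
  |p(\lambda_0)|\leqslant C_{\mathrm{II}}\,\varrho^{-2}\int_{D\setminus F}|p|\,\ud m\,.
 \]
\end{itemize}

The next lemma combines them in the manner of \cite{ARS}. Put $\eps_*=\eps_{\mathrm{II}}/(4C_{\mathrm I})$.

\begin{lemma}\label{lem:disc}
Let $D=D(\lambda_0,\varrho)$, $\Phi\in L^1(D)$ and $a>0$. Suppose that $|\Phi-\widehat\mu|\geqslant a$ almost everywhere on $D$, for a compactly supported measure with $\|\mu\|\leqslant\eps_*a\varrho$. Then every polynomial $p$ satisfies
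\[
 a\,|p(\lambda_0)|\leqslant2C_{\mathrm{II}}\,\varrho^{-2}\int_D|p\,\Phi|\,\ud m\,.
\]
\end{lemma}

\begin{proof}
Let $\mu_j$ be the convolutions of $\mu$ with a sequence of standard mollifiers. Then $\|\mu_j\|\leqslant\|\mu\|$, the functions $\widehat{\mu_j}$ are continuous, and $\widehat{\mu_j}\to\widehat\mu$ in $L^1(D)$. By (I), the compact set $F_j=\{\lambda\in\overline D\,|\,|\widehat{\mu_j}(\lambda)|\geqslant a/2\}$ has $\gamma(F_j)\leqslant2C_{\mathrm I}\eps_*\varrho<\eps_{\mathrm{II}}\varrho$. Almost everywhere on $D\setminus F_j$ we have $a/2\leqslant|\Phi|+|\widehat\mu-\widehat{\mu_j}|$. Hence (II) gives
\[
 \frac a2\,|p(\lambda_0)|\leqslant C_{\mathrm{II}}\,\varrho^{-2}\int_D|p|\big(|\Phi|+|\widehat\mu-\widehat{\mu_j}|\big)\,\ud m\,.
\]
Let $j\to\infty$.
\end{proof}

We shall use a version whose main term is a polynomial. Only the degree of this polynomial and its value at the origin matter.

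\begin{lemma}\label{lem:poly}
For each integer $k\geqslant0$ there are $\eps_k\in(0,\frac12]$ and $C_k<\infty$ with the following property. Let $\Phi=Q+u+\widehat\mu$ on $D_{\delta/2}$, where $Q$ is a polynomial of degree at most $k$ with $Q(0)\neq0$, $u$ is measurable, and
\[
 \sup_{D_{\delta/2}}|u|+\delta^{-1}\|\mu\|\leqslant\eps_k|Q(0)|\,.
\]
Then every polynomial $p$ satisfies
\[
 |Q(0)|\max_{|\lambda|\leqslant\delta/8}|p(\lambda)|\leqslant C_k\,\delta^{-2}\int_{D_{\delta/2}}|p\,\Phi|\,\ud m\,.
\]
\end{lemma}

\begin{proof}
Put $\varrho=\delta/(32(k+1))$ and divide $[\delta/8,\delta/4]$ into $k+1$ intervals of length $4\varrho$. The interior of one of them contains the modulus of no zero of $Q$. Let $t$ be its midpoint, and let $|\lambda_0|=t$.

The disc $D(\lambda_0,\varrho)$ lies in $D_{\delta/2}$. If $\lambda$ belongs to it and $Q(\zeta)=0$, then $|\lambda-\zeta|\geqslant\varrho$, and so
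\[
 |\zeta|\leqslant|\lambda-\zeta|+\delta/2\leqslant(16k+17)|\lambda-\zeta|\,.
\]
Factoring $Q$ gives $|Q(\lambda)|\geqslant c_k|Q(0)|$ on this disc, with $c_k=(16k+17)^{-k}$. Choose
\[
 a=\tfrac12c_k|Q(0)|\,,\qquad\eps_k=c_k\min\Big\{\frac12,\frac{\eps_*}{64(k+1)}\Big\}\,.
\]
Then $|\Phi-\widehat\mu|\geqslant a$ on $D(\lambda_0,\varrho)$ and $\|\mu\|\leqslant\eps_*a\varrho$. Lemma \ref{lem:disc} yields the required bound at every point of the circle $|\lambda_0|=t$. Since $t\geqslant\delta/8$, the maximum principle completes the proof.
\end{proof}

\subsection{A substitute for the resolvent}~

The spectrum of $T$ may fill a neighbourhood of the origin. Nevertheless, the matrix elements of $(T-\lambda)^{-1}$ can be given a meaning for almost every small $\lambda$.

Fix $\delta$, and let $\ell$ be a linear functional on $\cD(T)$ such that
\begin{equation}\label{eq:ell}
 |\ell(x)|\leqslant\|x\|+\delta^{-1}\|Tx\|\,.
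\end{equation}
By Lemma \ref{lem:cutoff}, $\ell\circ E_\delta$ and $\ell\circ G_\delta$ are bounded on $Y$. For $x\in Y$ define a complex measure $\nu_x$, supported in $\overline{D_\delta}$, and functions $\psi_x$, $R_x$ on $D_{\delta/2}$ by
\[
 \nu_x(\Omega)=\ell\big(E_\delta E(\Omega)x\big)\,,\qquad
 \psi_x(\lambda)=\ell\big(G_\delta(1-\lambda G_\delta)^{-1}x\big)\,,\qquad
 R_x=\widehat{\nu_x}+\psi_x\,.
\]
All three depend linearly on $x$.

\begin{lemma}\label{lem:R}
For $x\in Y$,
\begin{gather}
 \|\nu_x\|\leqslant2M\|E_\delta x\|\,,\qquad\sup_{D_{\delta/2}}|\psi_x|\leqslant4M^2\delta^{-1}\|x\|\,,\label{eq:parts}\\
 \delta^{-2}\int_{D_{\delta/2}}|R_x|\,\ud m\leqslant10M^2\delta^{-1}\|x\|\,.\label{eq:mean}
\end{gather}
For $x\in\cD(T)$ one has $\nu_{Tx}=z\nu_x$ and
\begin{equation}\label{eq:RT}
 R_{Tx}\;=\;\widehat{z\nu_x}+\ell\big((1-E_\delta)x\big)+\lambda\psi_x\;=\;\ell(x)+\lambda R_x\,.
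\end{equation}
\end{lemma}

\begin{proof}
For bounded Borel $\phi$ we have $\int\phi\,\ud\nu_x=\ell(\phi(S)E_\delta x)$. By \eqref{eq:M} and \eqref{eq:ell}, its modulus is at most $2M\sup|\phi|\,\|E_\delta x\|$. Likewise $\|\ell\circ G_\delta\|\leqslant2M\delta^{-1}$. This proves \eqref{eq:parts}. The bound \eqref{eq:mean} follows, because $\int_{D_{\delta/2}}|z-\lambda|^{-1}\ud m(\lambda)\leqslant\pi\delta$ for every $z$.

Let $x\in\cD(T)$. The functional calculus gives $\nu_{Tx}=z\nu_x$, and therefore $\widehat{\nu_{Tx}}=\ell(E_\delta x)+\lambda\widehat{\nu_x}$. Also
\[
 G_\delta(1-\lambda G_\delta)^{-1}Tx=(1-\lambda G_\delta)^{-1}(1-E_\delta)x=(1-E_\delta)x+\lambda G_\delta(1-\lambda G_\delta)^{-1}x\,,
\]
so $\psi_{Tx}=\ell((1-E_\delta)x)+\lambda\psi_x$. These identities give \eqref{eq:RT}.
\end{proof}

\subsection{Stability at a finite step and division by the operator}~

In this subsection $\cK$, $\KV$ and $r_n$ refer to the operator $T$. For $f\in Y$ and an integer $k\geqslant1$ put
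\[
 \omega_k(f,\delta)=\|E_\delta f\|+\delta^k\|G_\delta^kf\|\,.
\]
Lemma \ref{lem:cutoff} shows that
\begin{equation}\label{eq:omega}
 \omega_k(f,\delta)\leqslant2M\|f\|\,,\qquad\lim_{\delta\downarrow0}\omega_k(f,\delta)=\|E_0f\|\,.
\end{equation}

\begin{proposition}\label{prop:finite}
For each $k\geqslant1$ there are constants $\eps,C>0$, depending only on $k$ and $M$, with the following property. Let $f\in C^\infty(T)$ and $g=Tf$. Suppose that $r_n>0$ and
\begin{equation}\label{eq:scale}
 \delta\,\omega_k(f,\delta)\leqslant\eps\,r_n\,.
\end{equation}
Then every polynomial $p$ of degree at most $n$ satisfies
\begin{align}
 \max_{|\lambda|\leqslant\delta/8}|p(\lambda)|&\leqslant C\,r_n^{-1}\|p(T)g\|\,,\label{eq:eval}\\
 \|p(T)f\|&\leqslant C\,\delta^{-1}\|p(T)g\|\,.\label{eq:stab}
\end{align}
\end{proposition}

\begin{proof}
By the Hahn--Banach theorem there is $\ell\in Y^*$ of norm one with $\ell(g)=r_n$ and $\ell(T^jg)=0$ for $1\leqslant j\leqslant n$. It satisfies \eqref{eq:ell}. Put $\Phi=R_{Tg}$. By \eqref{eq:RT}, $R_{T^{j+1}g}=\lambda R_{T^jg}$ for $1\leqslant j\leqslant n$. Hence, for $\deg p\leqslant n$,
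\[
 p\,\Phi=R_{Tp(T)g}=\ell(p(T)g)+\lambda R_{p(T)g}\,,
\]
and \eqref{eq:mean} gives
\begin{equation}\label{eq:upper}
 \delta^{-2}\int_{D_{\delta/2}}|p\,\Phi|\,\ud m\leqslant6M^2\|p(T)g\|\,.
\end{equation}

Next, expand $\psi_g$ in the first expression of \eqref{eq:RT} and use $G_\delta^{k+1}g=G_\delta^kf$. This gives $\Phi=Q+u+\widehat\mu$, where $\mu=z\nu_g=z^2\nu_f$ and
\begin{align*}
 Q(\lambda)&=r_n-\ell(E_\delta g)+\sum_{j=1}^k\lambda^j\,\ell(G_\delta^jg)\,,\\
 u(\lambda)&=\lambda^{k+1}\ell\big((1-\lambda G_\delta)^{-1}G_\delta^kf\big)\,.
\end{align*}
Write $\omega=\omega_k(f,\delta)$. By Lemma \ref{lem:cutoff} and \eqref{eq:parts},
\[
 |Q(0)-r_n|\leqslant M\delta\omega\,,\qquad\sup_{D_{\delta/2}}|u|\leqslant M\delta\omega\,,\qquad\delta^{-1}\|\mu\|\leqslant2M\delta\omega\,.
\]
Take $\eps=\eps_k/(6M)$. Then \eqref{eq:scale} implies $|Q(0)|\geqslant r_n/2$ and $3M\delta\omega\leqslant\eps_k|Q(0)|$. Lemma \ref{lem:poly} and \eqref{eq:upper} now give \eqref{eq:eval}.

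For \eqref{eq:stab}, put $\theta=\delta/8$ and write
\[
 p(T)f=\big(p\,\mathbf{1}_{\{|z|\leqslant\theta\}}\big)(S)\,E_\delta f+G_\theta\,p(T)g\,.
\]
By \eqref{eq:eval} and \eqref{eq:scale}, the first term has norm at most $MC\eps\,\delta^{-1}\|p(T)g\|$. The second has norm at most $8M\delta^{-1}\|p(T)g\|$. Enlarging $C$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:division}
Let $g\in C^\infty(T)$ satisfy $r_\infty=0$. If $h\in\cD(T)$, $E_0h=0$ and $Th\in\Kbar$, then $h\in\KV$.
\end{proposition}

\begin{proof}
Suppose that $h\notin\KV$. Then there is a linear functional $\ell$ on $\cD(T)$ with
\[
 |\ell(x)|\leqslant\|x\|+\|Tx\|\,,\qquad\ell|_{\cK}=0\,,\qquad d:=\ell(h)>0\,.
\]
It satisfies \eqref{eq:ell} for every $\delta\leqslant\min\{1,\delta_0\}$. By \eqref{eq:RT},
\[
 R_{Th}=d+u_1+\widehat{\mu_1}\,,\qquad u_1=-\ell(E_\delta h)+\lambda\psi_h\,,\qquad\mu_1=z\nu_h\,.
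\]
By \eqref{eq:parts}, both $|\ell(E_\delta h)|$ and $\delta^{-1}\|\mu_1\|$ are at most $2M\|E_\delta h\|$. The graph-norm bound on $\ell$ gives, on $D_{\delta/2}$,
\[
 |\lambda\psi_h(\lambda)|\leqslant M\delta\|G_\delta h\|+M^2\delta\|h\|\,.
\]
Since $E_0h=0$, all these quantities tend to zero with $\delta$, by Lemma \ref{lem:cutoff}(iii). Fix $\delta$ so that $\sup|u_1|+\delta^{-1}\|\mu_1\|\leqslant\eps_0d/2$, where $\eps_0$ is the constant of Lemma \ref{lem:poly} for $k=0$.

As $Th\in\Kbar$, there is a polynomial $q$ such that $v=q(T)g-Th$ satisfies $6M^2\delta^{-1}\|v\|\leqslant\eps_0d/2$. By \eqref{eq:parts}, the function
\[
 \Phi:=R_{q(T)g}=d+(u_1+\psi_v)+(\widehat{\mu_1}+\widehat{\nu_v})
\]
satisfies the hypotheses of Lemma \ref{lem:poly} with $Q=d$.

Because $\ell$ vanishes on $\cK$, \eqref{eq:RT} gives $R_{p(T)g}=pR_g$ for every polynomial $p$. Thus $p\,\Phi=pqR_g=qR_{p(T)g}$. Lemma \ref{lem:poly} and \eqref{eq:mean} yield
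\[
 d\,|p(0)|\leqslant10\,C_0M^2\delta^{-1}\Big(\sup_{D_{\delta/2}}|q|\Big)\,\|p(T)g\|\,.
\]
The constant does not depend on $p$. Hence $r_\infty>0$, a contradiction.
\end{proof}

\section{Krylov solutions in the absence of a bounded inverse}\label{sec:solutions}

\subsection{Krylov solvability. Counterexamples}~

We first show that the hypothesis $0\in\rho(A)$ of \cite{CMN} cannot simply be deleted. Recall that a bounded Hilbert space operator is \emph{hyponormal} if $A^*A-AA^*\geqslant0$. Every bounded subnormal operator is hyponormal.

\begin{proposition}\label{prop:counter}
There are a bounded injective operator $A$ on a Hilbert space and vectors $g_1,g_2\in\ran A$ such that:
\begin{itemize}
 \item[(i)] for $g_1$, the subspace $A\cK$ is dense in $\Kbar$, but there is no Krylov solution, and the norms of the GMRES iterates tend to infinity;
 \item[(ii)] for $g_2$, there is a Krylov solution, but $\Kbar\cap A(\cK^\perp)\neq\{0\}$.
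\end{itemize}
One can take $A$ compact. One can also take $A$ hyponormal, with $A^*A-AA^*$ of rank one.
\end{proposition}

\begin{proof}
Let $A_1$ be a bounded injective operator with dense range on a Hilbert space $\cH_1$, and let $v\notin\ran A_1$ be a cyclic vector for $A_1$. Define
\begin{equation}\label{eq:block}
 A(c,x)=(0,\,cv+A_1x)\qquad\text{on }\C\oplus\cH_1\,.
\end{equation}
This operator is injective. Since $A_1$ has dense range, $A_1v$ is also cyclic for $A_1$. So for both $g_1=(0,v)$ and $g_2=(0,A_1v)$ we have $\Kbar=\{0\}\oplus\cH_1=\overline{A\cK}$.

For $g_1$ the solution is $(1,0)\notin\Kbar$. The GMRES residuals tend to zero, so a bounded subsequence of the iterates would have a weak cluster point in $\Kbar$ solving the equation. No such subsequence can therefore exist.

For $g_2$ the solution is $(0,v)\in\Kbar$, while $\cK^\perp=\C\oplus\{0\}$ and $A(1,0)=(0,v)$ is a non-zero element of $\Kbar$.

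Appendix \ref{app} gives choices of $A_1$ and $v$ that make $A$ compact, or hyponormal with a self-commutator of rank one.
\end{proof}

\subsection{Necessary and sufficient conditions for Krylov solvability}~

\begin{theorem}\label{thm:main}
Let $A$ be an operator of class $\sS$ on a Banach space $X$. Let $g\in C^\infty(A)$ and let $f\in\cD(A)$ satisfy $Af=g$. Then
\begin{equation}\label{eq:preimage}
 \{h\in\cD(A)\,|\,Ah\in\Kbar\}\;=\;\KV+\C f+\ker A\,.
\end{equation}
For any admissible complement, the following are equivalent:
\begin{itemize}
 \item[(i)] the problem \eqref{eq:problem} has a solution in $\KV$;
 \item[(ii)] the Krylov intersection $\cI$ is trivial;
 \item[(iii)] $A\cK$ is dense in $\Kbar$, that is, $r_\infty=0$;
 \item[(iv)] every quasi-minimal sequence converges in $V$ to a solution of \eqref{eq:problem}.
\end{itemize}
If these conditions hold, the solution in {\rm(i)} is unique and is the limit in {\rm(iv)}. If they fail, then $\dim\cI=1$, the operator $A$ is bounded below on $\KV+\C f$, and there are $\varrho,C>0$ such that every polynomial $p$ satisfies
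\begin{equation}\label{eq:abpe}
 \max_{|\lambda|\leqslant\varrho}|p(\lambda)|\leqslant C\|p(A)g\|\,.
\end{equation}
\end{theorem}

\begin{proof}
The assertions are invariant under isomorphisms, so we may assume that $X\subset Y$ and $A\subset T$. Then $\cK$ and $r_n$ are the same for $A$ and for $T$. So is $\KV$, because $A$ is closed.

Let $\cW$ be the left side of \eqref{eq:preimage}. By \eqref{eq:incl} it contains the right side. In particular $\cW$ is the direct sum of $\KV$ and $\cW\cap\cM$. Since $\cI=A(\cW\cap\cM)$ and $\ker A\subset\cW\cap\cM$, we obtain
\begin{equation}\label{eq:dim}
 \dim\cI=\dim\big(\cW/(\KV+\ker A)\big)\,.
\end{equation}

\emph{Case $r_\infty=0$.} Let $h\in\cW$ and $h_\circ=(1-E_0)h$. Then $h_\circ\in\cD(T)$, $E_0h_\circ=0$ and $Th_\circ=Ah\in\Kbar$. Proposition \ref{prop:division} gives $h_\circ\in\KV\subset\cD(A)$, and hence $h-h_\circ\in\ker A$. Thus $\cW=\KV+\ker A$. This proves \eqref{eq:preimage} and, by \eqref{eq:dim}, also (ii). Taking $h=f$ shows that $f_\circ=(1-E_0)f$ is a solution in $\KV$. It is the only one, by \eqref{eq:kerran}.

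Let $x_n\in\cK_n$ satisfy $\|g-Ax_n\|\leqslant\kappa r_n$. Then $Ax_n\to g$. If some $r_n$ vanishes, uniqueness gives $x_j=f_\circ$ for $j\geqslant n$. Otherwise fix $L>0$ and put $\delta=Lr_n$. By \eqref{eq:omega}, for large $n$ we have $\delta\leqslant\delta_0$ and $L\,\omega_1(f_\circ,\delta)\leqslant\eps$. The latter is \eqref{eq:scale} for $f_\circ$ with $k=1$. Now $f_\circ-x_n=p(T)f_\circ$ and $g-Ax_n=p(T)g$ for a polynomial $p$ of degree at most $n$. So \eqref{eq:stab} gives
\[
 \|f_\circ-x_n\|\leqslant C\,\frac{\kappa r_n}{Lr_n}=\frac{C\kappa}{L}
\]
for large $n$. As $L$ is arbitrary, $x_n\to f_\circ$ in $V$. Hence (i)--(iv) all hold.

\emph{Case $r_\infty>0$.} Choose $\delta$ with $2M\delta\|f\|\leqslant\eps r_\infty$. By \eqref{eq:omega}, condition \eqref{eq:scale} holds with $k=1$ for every $n$. Then \eqref{eq:eval} gives \eqref{eq:abpe}, and \eqref{eq:stab} shows that $A$ is bounded below on $\cK+\C f$. The same is true on the closure of this space in $V$, which is $\KV+\C f$.

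Consequently $A(\KV+\C f)$ is closed in $X$. It contains $\cK$, hence $\Kbar$, and \eqref{eq:preimage} follows. Since $g\notin\overline{A\cK}$, \eqref{eq:incl} shows that there is no solution in $\KV$, that is, $f\notin\KV+\ker A$. By \eqref{eq:dim}, $\dim\cI=1$. Hence (i)--(iv) all fail.
\end{proof}

\begin{remark}
For $0\in\rho(A)$, the equivalence of (i), (ii) and (iii) is the result of \cite{CMN,C24,C26} recalled in the introduction. For a bounded subnormal operator, injective or not, Theorem \ref{thm:main} says that both arrows in \eqref{eq:chain} are equivalences. For unbounded $A$, the theorem concerns solutions in $\KV$ and gives no criterion for the weaker property of having a solution in $\Kbar$.
\end{remark}

\begin{remark}
On a Hilbert space the GMRES iterates $x_n$ converge in $V$ in both alternatives of the theorem. Indeed, $Ax_n$ is the orthogonal projection of $g$ onto $A\cK_n$, so it converges, and in the second alternative $A$ is bounded below on $\cK$. The limit then has residual $r_\infty>0$. Compare Proposition \ref{prop:counter}(i), where the residuals vanish and the iterates diverge.
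\end{remark}

\subsection{Special classes of Krylov-solvable problems}~

For a compact set $\Sigma\subset\C$, let $\widehat\Sigma$ be the complement of the unbounded component of $\C\setminus\Sigma$. This is the polynomially convex hull of $\Sigma$.

\begin{corollary}\label{cor:hull}
For a non-empty compact set $\Sigma\subset\C$ the following are equivalent:
\begin{itemize}
 \item[(a)] $0$ is not an interior point of $\widehat\Sigma$;
 \item[(b)] conditions {\rm(i)--(iv)} of Theorem \ref{thm:main} hold for every bounded, everywhere defined operator $A$ of class $\sS$ with $\sigma(A)=\Sigma$ and every $g\in\ran A$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that (b) fails for $A$ and $g$. Apply \eqref{eq:abpe} to the powers $p^j$, take $j$-th roots, and let $j\to\infty$. The spectral radius formula gives $|p(\lambda)|\leqslant\max_\Sigma|p|$ for $|\lambda|\leqslant\varrho$. Hence $D_\varrho\subset\widehat\Sigma$.

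Conversely, let $0$ be interior to $\widehat\Sigma$. The maximum principle and the Hahn--Banach theorem give a probability measure $\mu$ on $\partial\widehat\Sigma\subset\Sigma\setminus\{0\}$ with $\int p\,\ud\mu=p(0)$ for all polynomials. For multiplication by $z$ on $L^2(\mu)$ and $g(z)=z$, this implies $r_\infty\geqslant\dist(0,\partial\widehat\Sigma)>0$. Adding as a direct summand any normal operator with spectrum $\Sigma$, we see that (b) fails.
\end{proof}

Condition (a) holds for the spectra of bounded self-adjoint operators, of the class-$\mathscr K$ operators of \cite{CMN}, and of compact normal operators. So the corollary contains the Krylov solvability results \cite[Corollaries 3.11 and 3.16]{CMN} and \cite[Proposition 3.4]{C23}, and adds the norm convergence of GMRES for every $g\in\ran A$.

\begin{remark}
The compact bilateral weighted shift $\mathcal Re_n=\sigma_{|n|}e_{n+1}$ of \cite[Example 3.1(v)]{CMN} gives a problem that is not Krylov-solvable, and it is described there as normal. There is no conflict with Corollary \ref{cor:hull}, because it is not normal: $\mathcal R^*\mathcal Re_n=\sigma_{|n|}^2e_n$, whereas $\mathcal R\mathcal R^*e_n=\sigma_{|n-1|}^2e_n$.
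\end{remark}

A link between the Krylov intersection and the moment problem was studied in \cite{C24} for self-adjoint operators. Theorem \ref{thm:main} turns it into an exact criterion.

\begin{corollary}
Let $A$ be a closed, densely defined symmetric operator on a Hilbert space, and let $g\in C^\infty(A)\cap\ran A$. Conditions {\rm(i)--(iv)} of Theorem \ref{thm:main} hold if and only if the Hamburger moment problem for the sequence $\langle g,A^ng\rangle$ is determinate.
\end{corollary}

\begin{proof}
Let $\mu$ be the spectral measure of $g$ for a self-adjoint extension of $A$ in a larger space. Then $r_\infty^2=\inf\{\int|p|^2\,\ud\mu\,|\,p(0)=1\}$. It is classical that this infimum is positive in the indeterminate case and equals $\mu(\{0\})$ in the determinate case \cite[Chapter 2]{Akhiezer}. Here $\mu(\{0\})=0$, since $g\in\ran A$.
\end{proof}

\section{Error bounds for GMRES}\label{sec:gmres}

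For subnormal operators the constants in Proposition \ref{prop:finite} do not depend on the operator. This gives bounds that involve neither the dimension, nor the condition number, nor the location of the spectrum.

\begin{theorem}\label{thm:gmres}
Let $A$ be a subnormal operator with normal extension $N$. Let $f\in C^\infty(A)$ and $g=Af$, and suppose that $r_n>0$. Then every $x\in\cK_n$ satisfies
\begin{equation}\label{eq:uniform}
 \|f-x\|\leqslant C\,\|f\|\,\frac{\|g-Ax\|}{r_n}\,,
\end{equation}
where $C$ is an absolute constant. In particular the GMRES iterate satisfies $\|f-x_n\|\leqslant C\|f\|$. If moreover $f=|N|^sw$ for some $s>0$, then
\begin{equation}\label{eq:rate}
 \|f-x_n\|\leqslant C_s'\,\|w\|^{\frac1{1+s}}\,r_n^{\frac s{1+s}}\,,
\end{equation}
where $C_s'$ depends only on $s$.
\end{theorem}

\begin{proof}
Take $T=N$, so that $M=1$ and $\delta_0=\infty$. For $x\in\cK_n$ we have $f-x=p(T)f$ and $g-Ax=p(T)g$ with $\deg p\leqslant n$. By \eqref{eq:omega}, condition \eqref{eq:scale} holds for $k=1$ and $\delta=\eps r_n/(2\|f\|)$. Then \eqref{eq:stab} gives \eqref{eq:uniform}.

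If $f=|N|^sw$, take $k=\lceil s\rceil$. The spectral theorem gives $\omega_k(f,\delta)\leqslant2\delta^s\|w\|$. So \eqref{eq:scale} holds for $\delta=(\eps r_n/(2\|w\|))^{1/(1+s)}$, and \eqref{eq:stab} gives \eqref{eq:rate}.
\end{proof}

If $r_n=0$, then $f-x_n=E_0f$, so the bound $\|f-x_n\|\leqslant C\|f\|$ holds at every step. The constant is inherited from (I) and (II), and we have no useful numerical value for it. By Proposition \ref{prop:counter}(i), no such bound exists for hyponormal operators.

\appendix

\section{Two example operators}\label{app}

We give the two choices of $A_1$ and $v$ in \eqref{eq:block} that were used in Proposition \ref{prop:counter}.

\subsection{A compact operator}~

Let $\cH_1=\ell^2(\mathbb N)$, $A_1e_n=n^{-1}e_n$ and $v=\sum_nn^{-1}e_n$. The operator $A_1$ is injective with dense range, and $v\notin\ran A_1$. By the Weierstrass theorem, the projection onto each $e_n$ is a norm limit of polynomials in $A_1$. As no component of $v$ vanishes, $v$ is cyclic. The operator \eqref{eq:block} is a rank-one perturbation of $0\oplus A_1$, so it is compact.

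\subsection{A hyponormal operator}~

Let $\cH_1$ be the Hardy space $H^2$ of the unit disc, with variable $\zeta$. Let $A_1$ be multiplication by $\varphi(\zeta)=(1-\zeta)^2$, and let $v=(1-\zeta)/\sqrt2$. This choice was suggested by the correspondence between quadrature domains and hyponormal operators \cite{GP}, applied to the cardioid. The verification below does not use that theory.

The operator $A_1$ is injective, and it has dense range because $\varphi$ is outer. Since $(1-\zeta)^{-1}\notin H^2$, we have $v\notin\ran A_1$. The map $\varphi$ is injective on the closed disc, so its image is a closed Jordan domain. By Mergelyan's theorem applied to $\varphi^{-1}$, the function $\zeta$ is a uniform limit of polynomials in $\varphi$. Thus $\overline{\cK(A_1,v)}$ contains all polynomial multiples of the outer function $v$, and $v$ is cyclic.

For $x=\sum_j\xi_j\zeta^j\in H^2$ one has $A^*(c,x)=(\langle v,x\rangle,A_1^*x)$, and
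\[
 \|v\|=1\,,\qquad\langle v,x\rangle=\frac{\xi_0-\xi_1}{\sqrt2}\,,\qquad\langle v,A_1x\rangle=\frac{3\xi_0-\xi_1}{\sqrt2}\,.
\]
The difference $\|A_1x\|^2-\|A_1^*x\|^2$ is the squared norm of the part of $\overline\varphi x$ with negative Fourier modes. It equals $|\xi_0|^2+|\xi_1-2\xi_0|^2$. Since
\[
 |\xi_0|^2+|\xi_1-2\xi_0|^2-\tfrac12|\xi_0-\xi_1|^2=\tfrac12|3\xi_0-\xi_1|^2\,,
\]
we obtain
\[
 \|A(c,x)\|^2-\|A^*(c,x)\|^2=\Big|\,c+\frac{3\xi_0-\xi_1}{\sqrt2}\,\Big|^2\,.
\]
Hence $A^*A-AA^*$ is non-negative and has rank one.

\end{document}
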